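# Does a World Have to Be Gaussian for a JEPA to Learn It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Klindt, LeCun and Balestriero proved that LeJEPA recovers Gaussian latent variables up to a rotation, and stated that no other latent law allows this among stationary additive-noise worlds. We extend the first result and correct the second. Linear identifiability holds for every *infinitely divisible* latent law with a density and finite variance, at every correlation and for every stationary drift, provided the noise is a convolution power of the latent law. This covers whitened encoders trained with a predictor or by aligning two noisy views, and the original theorem is the Gaussian case. The extension is sharp: no other latent density allows recovery at arbitrarily small noise. For direct alignment of consecutive states, we prove Gaussian uniqueness when the *noise* is Gaussian, assuming independent coordinates or isotropic noise. For general noise, the uniqueness statement is false. The identifiable scalar latent laws are dense among all standardized laws, and non-Gaussian examples exist at correlations arbitrarily close to one.

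## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) trains an encoder to make related observations predictable from one another, subject to a constraint that rules out collapse. Such an encoder is most useful when it is a linear function of the variables that generated the data. Klindt, LeCun and Balestriero [1] established this property for LeJEPA [2] when the latents are Gaussian and evolve by an Ornstein–Uhlenbeck (OU) transition. Their converse asserts that, among stationary worlds with additive noise, linear recovery under whitening forces Gaussian latents.

That would exclude every skewed or heavy-tailed latent variable. However, the proof of the converse replaces the discrete transition by a reversible diffusion, and an additive-noise transition need not be reversible or diffusive. So the question is still open: *which additive-noise worlds can be recovered linearly?*

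The answer is governed by *a match between the latent law and the noise law*. Gaussian latents are the match for Gaussian noise. Other noise laws have other matches.

**Contributions.** All results hold at a finite time step and over all measurable encoders.

1. We extend the forward theorem of [1] from the Gaussian to all infinitely divisible densities with finite variance. The latents may be dependent and the drift nonlinear (Thm. 1).
2. We prove the corresponding converse, which characterizes these densities (Thm. 2).
3. For the loss used in the converse of [1], we prove uniqueness under Gaussian noise, including for dependent latents, and determine exactly when recovery occurs (Thm. 3).
4. For the same loss, and within the class of worlds of [1], we construct two families of counterexamples to that converse (Thm. 4).

## 2 Related Work

**Identifiability of JEPAs.** The closest work is [1], which is related to slow feature analysis [6]. Nicollier et al. [3] extend it to Langevin diffusions on manifolds and obtain recovery on spheres and tori. Their admissible densities are restrictions of a Gaussian, so on $\mathbb R^N$ they again find only the Gaussian. Zhang et al. [4] allow unrestricted predictors and actions in linear Gaussian worlds. Wang and Gao [5] treat Gaussian factors with unequal correlations, where whitening succeeds exactly when $\rho_{\max}^2<\rho_{\min}$ (see also [1, App. F]). Mikulasch and Zenke [7] obtain affine recovery from a different objective, which matches a Gaussian predictive model. Our learner uses only a squared loss and whitening.

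**Maximal Correlation and Linear Regression.** The inequality in Thm. 1 is the partial-sum inequality of Dembo, Kagan and Shepp [8], applied to a Lévy process; see [9, 10] for related results. Identifiability also requires all cases of equality, which we determine for every infinitely divisible density on $\mathbb R^N$. The link between linear regression and powers of characteristic functions is classical. Akyol, Viswanatha and Rose [11] study it as a matching condition, including for vectors and infinitely divisible laws. Thm. 2 derives that condition from optimality of the encoder.

**The Direction of Time.** Non-Gaussian linear autoregressions are irreversible [12]. In causal discovery, additive-noise models are oriented by the rarity of a backward model [13] and by comparing residual entropies [14]. The proof of Thm. 3 uses these ideas. Its new step is that optimality of a linear encoder forces the forward and backward prediction errors to agree. The weights in our high-correlation example are modeled on the extremal vector of a truncated shift [15].

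## 3 The World and the Learner

As in [1], the learner sees an unknown invertible function of the latent state $z\in\mathbb R^N$. We write $h$ for the composition of this function with the learned network, and call $h$ the encoder.

### 3.1 The World

> **Assumptions (World).**
> 1. **Additive noise.** $z'=m(z)+\eta$, with $m$ measurable and $\eta\sim\nu$ independent of $z$.
> 2. **Stationarity.** $z$ and $z'$ have the same law $p$.
> 3. **Normalization.** $\mathbb Ez=\mathbb E\eta=0$, $\operatorname{Cov}(z)=I_N$, and $\Sigma=\operatorname{Cov}(\eta)$ is positive definite.

A law with mean zero and identity covariance is *standardized*. A world is *factorial* if it is a product of $N$ independent scalar worlds. Up to normalization, the factorial worlds are the worlds of [1] with nondegenerate noise.

**The Matched World.** A law $p$ is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. vectors. Its characteristic function $\hat p$ then has no zeros, and $\hat p^{\,t}$ defines a law $p^{*t}$ for every $t>0$ [16]. Examples include the Gaussian, Laplace, logistic, gamma, log-normal and multivariate Student laws.

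We call a world *matched at level* $\rho\in(0,1)$ if $p$ is infinitely divisible and $\nu=p^{*(1-\rho)}$. Stationarity then says exactly that $m(z)\sim p^{*\rho}$. Such a drift exists whenever $p$ has a density, because an atomless law can be mapped onto any other law. If $p$ is a product, coordinatewise quantile maps give a factorial world.

### 3.2 The Learner

Encoders are measurable maps $h:\mathbb R^N\to\mathbb R^N$ with $\mathbb Eh(z)=0$ and $\operatorname{Cov}(h(z))=I_N$. This is the whitening constraint used in the converse of [1]. Our forward results persist under any stronger constraint that a linear encoder satisfies. For Gaussian $p$, this includes LeJEPA's constraint $h(z)\sim\mathcal N(0,I_N)$.

Let $z''=m(z)+\tilde\eta$ be a second view, where $\tilde\eta$ is an independent copy of $\eta$. We consider three losses:

$$
\begin{aligned}
\mathcal L_{\rm view}(h)&=\mathbb E|h(z')-h(z'')|^2,\\
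\mathcal L_{\rm pred}(h)&=\inf_{P\text{ measurable}}\mathbb E|h(z')-P(h(z))|^2,\\
\mathcal L_{\rm step}(h)&=\mathbb E|h(z')-h(z)|^2.
\end{aligned}
$$

An encoder is *linear* if $h(z)=Qz$ almost surely for some $Q\in O(N)$. Each loss takes the same value on all linear encoders. A world is *linearly identifiable* for a loss if the minimizers are exactly the linear encoders.

## 4 Spectral Analysis of the World

**Transition Operator.** Let $(Tf)(z)=\mathbb E[f(z')\mid z]$ act on the centered functions in $L^2(p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For vector-valued functions we sum over components. Then

$$
\mathcal L_{\rm view}=2N-2\|Th\|^2,\qquad
\mathcal L_{\rm pred}\ge N-\|Th\|^2,\qquad
\mathcal L_{\rm step}=2N-2\langle h,Th\rangle. \tag{1}
$$

The middle bound holds because $Th$ is the best prediction of $h(z')$ from $z$. It is an equality when $h$ has a measurable inverse. So the first two losses are governed by $T^*T$, and the third by $T+T^*$.

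**Backward Drift.** Put $m^*(y)=\mathbb E[z\mid z'=y]$, $B=\mathbb E[z'z^\top]$ and $C=(B+B^\top)/2$. Thus $Tz=m$ and $T^*z=m^*$.

**Lemma 1.** *If a linear encoder minimizes $\mathcal L_{\rm step}$, then*

$$
m(z)+m^*(z)=2Cz\quad\text{almost surely}. \tag{2}
$$

*Conversely, suppose that (2) holds and that $\langle f,Tf\rangle<\lambda_{\min}(C)\|f\|^2$ for every nonzero centered $f$ orthogonal to $z_1,\dots,z_N$. Then the world is linearly identifiable for $\mathcal L_{\rm step}$.*

*Proof.* Let $f$ be centered, of unit norm, and orthogonal to the coordinates. Replacing $z_i$ by $z_i\cos\theta+f\sin\theta$ preserves whitening. Differentiating at $\theta=0$ gives $\langle f,(T+T^*)z_i\rangle=0$. Hence $m+m^*$ is linear, and its matrix is $B+B^\top$.

For the converse, write $h=Az+f$ with $f$ orthogonal to the coordinates. Whitening gives $A^\top A\preceq I$ and $\operatorname{tr}(I-A^\top A)=\|f\|^2$. By (2) the cross terms cancel, so

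$$
\langle h,Th\rangle=\operatorname{tr}(CA^\top A)+\langle f,Tf\rangle
\le\operatorname{tr}C-\lambda_{\min}(C)\|f\|^2+\langle f,Tf\rangle .
$$

This is less than $\operatorname{tr}C$ unless $f=0$. ∎

## 5 Theory

### 5.1 Forward Direction: Matched Worlds Are Recovered

> **Theorem 1 (Linear Identifiability).** Consider a world matched at level $\rho$ whose latent law has a density. Every encoder satisfies
> $$\mathcal L_{\rm view}(h)\ge2(1-\rho)N,\qquad \mathcal L_{\rm pred}(h)\ge(1-\rho)N.$$
> In either bound, equality holds if and only if $h(z)=Qz$ for some $Q\in O(N)$. The optimal predictor is then $P(y)=Qm(Q^\top y)$, and its residual is $Q\eta$.

**Proof Sketch.** The pair $(m(z),z')$ has the law of a Lévy process at times $\rho$ and $1$. The variance of a feature that is explained by time $t$ is convex in $t$, which gives the bounds. At equality, each jump of the process changes the feature by an amount that does not depend on the state. Together with the density, this forces the feature to be linear. (Proof in App. A.)

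**Interpretation.** For Gaussian $p$, the views $(z',z'')$ form precisely the OU pair with correlation $\rho$, so the first bound contains Theorem 1 of [1]. In general, the learner recovers the latents and the nonlinear drift without knowing the latent law or the noise law.

### 5.2 Converse Direction: Infinite Divisibility Is Necessary

> **Theorem 2 (Characterization).** Fix either $\mathcal L_{\rm view}$ or $\mathcal L_{\rm pred}$.
>
> **(a)** Suppose that a linear encoder is a minimizer and that $\hat\nu$ has no zeros. Let $\Sigma=\sum_j\sigma_j\Pi_j$, with distinct eigenvalues $\sigma_j$ and spectral projections $\Pi_j$. Then $\hat p$ has no zeros, and $K=\log\hat p$ satisfies
> $$K(\xi)=\sum_jK(\Pi_j\xi),\qquad \log\hat\nu(\xi)=\sum_j\sigma_jK(\Pi_j\xi).$$
>
> **(b)** For a standardized law $p$ with a density, the following are equivalent:
> 1. $p$ is infinitely divisible.
> 2. For every $\rho\in(0,1)$, some world with latent law $p$ and $\Sigma=(1-\rho)I_N$ is linearly identifiable.
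> 3. A linear encoder is a minimizer in some sequence of worlds with latent law $p$ and $\Sigma\to0$.

**Proof Sketch.** Perturbing the identity encoder by a small sinusoid gives a differential equation linking $\hat p$ and $\hat\nu$. As the noise shrinks, this equation supplies arbitrarily small convolution powers of $p$. (Proof in App. B.)

**Interpretation.** The class of densities in Thm. 1 cannot be enlarged. For a density in this class and isotropic $\Sigma$, the world is linearly identifiable *if and only if* it is matched. Indeed, $\hat\nu$ has no zeros because it is a factor of $\hat p$, so part (a) applies.

### 5.3 Consecutive States: When the Gaussian Is Unique

We turn to $\mathcal L_{\rm step}$, the loss in the converse of [1].

> **Theorem 3 (Uniqueness under Gaussian Noise).**
>
> **(a)** Suppose that $\eta$ is Gaussian and $\Sigma C=C\Sigma$. If a linear encoder minimizes $\mathcal L_{\rm step}$, then $z\sim\mathcal N(0,I_N)$, $m(z)=Bz$ almost surely, and $B$ is normal. The world is linearly identifiable if and only if these three properties hold and $\lambda_{\min}(C)>\|B\|_{\rm op}^2$.
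>
> **(b)** Suppose that a linear encoder minimizes $\mathcal L_{\rm step}$ in a factorial world with arbitrary noise. For each $i$ with $\mathbb E[z_iz_i']>0$, the following are equivalent: $z_i$ is Gaussian; $\eta_i$ is Gaussian; $(z_i,z_i')$ is an OU pair; $(z_i,z_i')$ is exchangeable; $m_i$ is linear.

The commutation condition holds in every factorial world. It also holds for dependent latents whenever $\Sigma$ or $C$ is a multiple of the identity.

**Proof Sketch.** By (2), the nonlinear parts of $m$ and $m^*$ are opposite. The forward and backward prediction errors, weighted by $\Sigma^{-1}$, therefore agree. With Gaussian noise, their difference is twice a Kullback–Leibler divergence. Its vanishing makes the reversed transition a Gaussian additive-noise model too, which forces a linear drift. (Proof in App. C.)

### 5.4 Consecutive States: When It Is Not

Call a standardized density $e^{-V}$ on $\mathbb R$ *regular* if it has a finite exponential moment $\int e^{a|x|-V(x)}dx$ for some $a>0$, and $V$ is smooth with all derivatives of positive order bounded. The logistic density is an example.

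> **Theorem 4 (Non-Gaussian Identifiable Worlds).** For every $N$, there are factorial worlds with i.i.d. non-Gaussian coordinates that are linearly identifiable for $\mathcal L_{\rm step}$, of each of the following kinds.
>
> **(a) Any regular noise.** Fix a regular density. For all sufficiently small $\rho>0$, there is such a world with $\mathbb E[z_iz_i']=\rho$ and with noise a rescaled copy of that density. Its drift is smooth and Lipschitz. The density of $z_i$ is smooth and positive, and converges to the given density in total variation as $\rho\to0$.
>
> **(b) High correlation.** For every $n\ge4$, there is such a world with finitely many states and $\mathbb E[z_iz_i']>\cos\frac{\pi}{n+2}$.

**Proof Sketch.** For (a), we solve (2) together with stationarity by a fixed-point argument. Every feature orthogonal to the coordinates then has correlation at most $O(\rho^2)$. For (b), we feed a four-state chain through a delay of length $n$. The slowest feature of the delayed chain has additive innovations and separates all states, so it can serve as the latent variable. (Proofs in Apps. D and E.)

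**Interpretation.** These worlds satisfy all the assumptions of Theorem 2 of [1], so that theorem is false as stated. Its argument for reversible diffusions is unaffected, and Thm. 3(b) shows that our examples are necessarily irreversible.

The failure is extensive. Any finitely supported law, convolved with a narrow logistic density and standardized, is regular. By (a), the identifiable scalar latent laws are therefore weakly dense among all standardized laws.

**A Small Example.** Let $q=(\sqrt{73}-3)/16$, and let $\eta$ take the values $-1,0,1$ with probabilities $q,1-2q,q$. Consider

$$
w'=\tfrac12\operatorname{sign}(w)+\eta,\qquad w\in\{\pm\tfrac12,\pm\tfrac32\}.
$$

Here $m+m^*=2\rho w$ with $\rho=(1+q)/3\approx0.449$. Since $T$ has rank one, $T+T^*$ has at most one positive eigenvalue. After rescaling, this four-state world is linearly identifiable by Lemma 1.

## 6 Limitations

**Which loss?** The characterization by infinite divisibility concerns $\mathcal L_{\rm view}$ and $\mathcal L_{\rm pred}$. For $\mathcal L_{\rm step}$ with non-Gaussian noise, we construct identifiable worlds but do not classify them. We do not know whether smooth non-Gaussian examples exist at every correlation.

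**Exact optima.** Our results describe population minimizers with output dimension $N$. We do not prove an analogue of the approximate bound of [1] for general infinitely divisible laws, and we report no experiments.

## 7 Discussion

**Choice of Regularizer.** In a non-Gaussian matched world, whitening yields exact linear recovery. An exactly Gaussian embedding cannot be linear there, so the weaker constraint is the one that succeeds.

**Role of the Predictor.** Take Gaussian latents with isotropic Gaussian noise and a nonlinear stationary drift, such as the example in [1, App. B]. By Thm. 3, whitened alignment of consecutive states has no linear minimizer. By Thm. 1, adding an unrestricted predictor restores linear recovery and also recovers the drift.

## A Proof of Theorem 1 (Forward Direction)

We show that every centered $f\in L^2(p)$ satisfies $\|Tf\|^2\le\rho\|f\|^2$, with equality only if $f$ is linear.

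**Setup and notation.** Let $(L_t)$ be a Lévy process with $L_1\sim p$, Gaussian covariance $A$ and Lévy measure $\Lambda$. The Lévy–Khintchine formula [16] gives

$$
-\log|\hat p(\xi)|=\tfrac12\xi^\top A\xi+\int(1-\cos(\xi\cdot u))\,\Lambda(du). \tag{3}
$$

Fix a finite Borel version of $f$, and set $v(t)=\operatorname{Var}\,\mathbb E[f(L_1)\mid L_t]$. Since $(m(z),z')$ has the law of $(L_\rho,L_1)$, we have $\|Tf\|^2=v(\rho)$. Also $v(0)=0$ and $v(1)=\|f\|^2$.

**Step 1: The explained variance is convex.** Split $L_1$ into $n$ i.i.d. increments. The Hoeffding decomposition writes $f(L_1)$ as an orthogonal sum of terms indexed by nonempty sets of increments. By symmetry, all terms of order $j$ have the same variance $c_j\ge0$. Conditioning on the first $k$ increments gives

$$
v(k/n)=\sum_{j\ge1}\binom kjc_j,
$$

which is convex in $k$. So $v$ is convex on the rationals in $[0,1]$. It is also nondecreasing, being the variance of a martingale. Hence it is continuous on $(0,1)$ and convex on $[0,1]$, and $v(\rho)\le\rho\|f\|^2$.

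Suppose from now on that equality holds. Then $v$ is linear, so $v(1/2)=\|f\|^2/2$. Let $X,Y$ be independent with law $p^{*1/2}$, and put $f_1(X)=\mathbb E[f(X+Y)\mid X]$. The squared norm of $f(X+Y)-f_1(X)-f_1(Y)$ is $\|f\|^2-2v(1/2)=0$. Thus

$$
f(X+Y)=f_1(X)+f_1(Y)\quad\text{almost surely}. \tag{4}
$$

**Step 2: Jumps change $f$ by constants.** Call $u\in\mathbb R^N$ *good* if the law of $z+u$ is absolutely continuous with respect to $p$, and $f(z+u)-f(z)$ is almost surely a constant $c(u)$. We claim that $\Lambda$-almost every $u$ is good, as is every $u$ in the range of $A$.

For $t>0$ we have $p^{*t}*\Lambda\ll p^{*t}$. To see this, let $\Lambda_\epsilon$ be the restriction of $\Lambda$ to $\{|u|>\epsilon\}$. Then $p^{*t}$ has a convolution factor proportional to $\sum_{k\ge0} t^k\Lambda_\epsilon^{*k}/k!$. Every null set of this factor is null for its convolution with $\Lambda_\epsilon$. So $p^{*t}*\Lambda_\epsilon\ll p^{*t}$, and we let $\epsilon\to0$. For $u$ in the range of $A$, translation by $u$ preserves the null sets of the Gaussian factor, and hence those of $p^{*t}$.

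Let $\Omega$ be the set where the density of $p$ is positive. By Fubini's theorem, the vectors $u$ in the claim have two properties. First, $z+u\in\Omega$ almost surely. As $z+u$ has a density, this gives the required absolute continuity. Second, (4) remains true when either $X$ or $Y$ is translated by $u$. Therefore

$$
f(X+Y+u)-f(X+Y)=f_1(X+u)-f_1(X)=f_1(Y+u)-f_1(Y)
$$

almost surely. The last two expressions are independent and equal, so they are constant. This proves the claim.

**Step 3: Good vectors generate a dense group.** Zero is good, sums of good vectors are good, and $c$ is additive. So $c$ extends to a homomorphism on the group $G$ of differences of good vectors.

If $G$ were not dense, some $\xi\ne0$ would satisfy $\xi\cdot G\subset2\pi\mathbb Z$. Step 2 and (3) would give $|\hat p(\xi)|=1$, which is impossible for a law with a density.

**Step 4: The feature is linear.** Let $\delta=u_1-u_2$ with $u_1,u_2$ good. Evaluating $f$ at $x+u_1=(x+\delta)+u_2$ in two ways gives

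$$
f(x+\delta)-f(x)=c(\delta)\quad\text{for a.e. }x\in\Omega\cap(\Omega-\delta). \tag{5}
$$

Choose a bounded set $\Omega_0\subset\Omega$ of positive volume on which $f$ is bounded, and put $F=f\mathbf 1_{\Omega_0}$. By (5),

$$
|c(\delta)|\operatorname{vol}\big(\Omega_0\cap(\Omega_0-\delta)\big)\le\int|F(x+\delta)-F(x)|\,dx.
$$

Translation is continuous in $L^1$, so $c(\delta)\to0$ as $\delta\to0$ in $G$. Hence $c(\delta)=a\cdot\delta$ for some $a\in\mathbb R^N$.

Suppose that $f(x)-a\cdot x$ is not almost everywhere constant on $\Omega$. Then there are bounded sets $\Omega_\pm\subset\Omega$ of positive volume on which it takes disjoint sets of values. The function $\delta\mapsto\operatorname{vol}(\Omega_-\cap(\Omega_+-\delta))$ is continuous and has positive integral. By (5) it vanishes on the dense set $G$, a contradiction. As $f$ is centered, $f(z)=a\cdot z$ almost surely.

**Step 5: Assembly.** Summing over the components of $h$ gives $\|Th\|^2\le\rho N$, and (1) gives both bounds. Equality forces $h=Qz$, and whitening makes $Q$ orthogonal. Conversely, $Qz'=Qm(z)+Q\eta$ and $\Sigma=(1-\rho)I_N$. So every linear encoder attains both bounds, with the stated predictor. ∎

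## B Proof of Theorem 2 (Characterization)

**Step 1: A differential equation.** Let $\varphi(x)=a\cos(\xi\cdot x+\theta)$ with $a,\xi\in\mathbb R^N$ and $\theta\in\mathbb R$. For small $\epsilon$, the map $x+\epsilon\varphi(x)$ is bi-Lipschitz. Center and whiten it to obtain an invertible encoder $h_\epsilon$. By (1), under either loss, $\epsilon=0$ maximizes

$$
\|Th_\epsilon\|^2=\operatorname{tr}\big[\operatorname{Cov}(z+\epsilon\varphi)^{-1}\operatorname{Cov}(m+\epsilon T\varphi)\big].
$$

Since $\operatorname{Cov}(m)=I-\Sigma$, the derivative at zero is

$$
2\,\mathbb E\big[\varphi(z')\cdot\big(m(z)-(I-\Sigma)z'\big)\big]=2\,\mathbb E[\varphi(z')\cdot(\Sigma z'-\eta)].
$$

It vanishes for all $a,\xi,\theta$, so $\mathbb E[\eta e^{i\xi\cdot z'}]=\Sigma\,\mathbb E[z'e^{i\xi\cdot z'}]$. Multiplying by $\hat\nu$ and using independence gives

$$
\hat p\,\nabla\hat\nu=\hat\nu\,\Sigma\nabla\hat p. \tag{6}
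$$

Consider a ball about the origin on which $\hat\nu$ has no zeros. There (6) is a linear homogeneous differential equation for $\hat p$ along each ray, with $\hat p(0)=1$. So $\hat p$ has no zeros on that ball.

**Step 2: Part (a).** By Step 1, the continuous logarithm $K$ with $K(0)=0$ exists on $\mathbb R^N$. It is $C^2$, and $\nabla\log\hat\nu=\Sigma\nabla K$. Hence $\Sigma\nabla^2K$ is symmetric, so $\nabla^2K$ commutes with $\Sigma$. The mixed derivatives of $K$ between different eigenspaces therefore vanish, which is the first formula. Integrating $\nabla\log\hat\nu=\Sigma\nabla K$ gives the second.

**Step 3: Part (b).** Thm. 1 and the existence of a stationary drift give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume 3. Since $|\hat\nu(\xi)-1|\le\frac12\xi^\top\Sigma\xi$, each fixed ball is eventually free of zeros of $\hat\nu$ along the sequence. By Step 1, $\hat p$ has no zeros. Each $\hat\nu$ is a factor of $\hat p$, so it has none either, and (a) applies to every world in the sequence. For $t>0$, the function

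$$
\prod_j\hat\nu(\Pi_j\xi)^{\lfloor t/\sigma_j\rfloor}
=\exp\sum_j\sigma_j\lfloor t/\sigma_j\rfloor K(\Pi_j\xi)
$$

is a characteristic function. Its exponent differs from $tK(\xi)$ by at most $N\|\Sigma\|_{\rm op}\sup_{|\zeta|\le|\xi|}|K(\zeta)|$, which tends to zero. By Lévy's continuity theorem, $e^{tK}$ is a characteristic function for every $t>0$. So $p$ is infinitely divisible. ∎

## C Proof of Theorem 3 (Uniqueness under Gaussian Noise)

Steps 1–3 use optimality only through (2).

**Step 1: The two prediction errors agree.** By (2), we can write $m=Bz+r$ and $m^*=B^\top z-r$, with $r$ centered and orthogonal to the coordinates. Let $\Sigma^*=\operatorname{Cov}(z-m^*(z'))$. Then

$$
\Sigma=I-BB^\top-\operatorname{Cov}(r),\qquad \Sigma^*=I-B^\top B-\operatorname{Cov}(r).
$$

Thus $\Sigma^*-\Sigma=BB^\top-B^\top B=2(BC-CB)$. Since $C$ commutes with $\Sigma^{-1}$, it follows that $\operatorname{tr}(\Sigma^{-1}\Sigma^*)=N$.

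**Step 2: The reversed transition has Gaussian additive noise.** The law $p$ is a convolution with the Gaussian density $\nu$. It therefore has a bounded positive density, also written $p$. As it has finite variance, $\log p(z)$ is integrable.

The pair $(z,z')$ has density $\pi(x,y)=p(x)\nu(y-m(x))$. Compare it with the probability density $\tilde\pi(x,y)=p(y)\nu(x-m^*(y))$. By stationarity and Step 1,

$$
\mathrm{KL}(\pi\,\|\,\tilde\pi)=\mathbb E[\log p(z)-\log p(z')]+\tfrac12\big(\operatorname{tr}(\Sigma^{-1}\Sigma^*)-N\big)=0.
$$

So $\pi=\tilde\pi$ almost everywhere. In particular $\Sigma^*=\Sigma$, and $B$ is normal.

**Step 3: The world is linear Gaussian.** Taking logarithms in $\pi=\tilde\pi$ gives

$$
y^\top\Sigma^{-1}m(x)-x^\top\Sigma^{-1}m^*(y)=\alpha(x)+\beta(y)
$$

almost everywhere, for some functions $\alpha,\beta$. Choose affinely independent $y_0,\dots,y_N$ for which this holds for almost every $x$. Subtraction shows that each $(y_j-y_0)^\top\Sigma^{-1}m(x)$ is affine in $x$. Hence $m(x)=Bx$ almost everywhere.

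Now $BB^\top=I-\Sigma$, so $\|B\|_{\rm op}<1$. Stationarity says that $\hat p(\xi)e^{|\xi|^2/2}$ is invariant under $\xi\mapsto B^\top\xi$. Iterating shows that it equals $1$.

**Step 4: The threshold.** Suppose that the three properties in (a) hold. The transition maps the Hermite generating function $e^{a\cdot z-|a|^2/2}$ to the same function with $a$ replaced by $B^\top a$. So $T$ acts on Hermite degree $d$ as the $d$-th symmetric tensor power of $B^\top$. On degrees $d\ge2$ this gives $\langle f,Tf\rangle\le\|B\|_{\rm op}^2\|f\|^2$. If $\lambda_{\min}(C)>\|B\|_{\rm op}^2$, Lemma 1 gives identifiability.

Otherwise, let $\Pi$ project onto the top eigenspace of $B^\top B$. It commutes with the normal matrix $B$, so $z^\top\Pi z-\operatorname{tr}\Pi$ is an eigenfunction of $T$ with eigenvalue $\|B\|_{\rm op}^2$. Normalize it and substitute it for the least correlated linear feature. This gives a nonlinear encoder whose loss is no larger, and proves (a).

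**Step 5: Part (b).** In a factorial world, (2) holds for each coordinate separately. Drop the index and put $\rho=\mathbb E[zz']\in(0,1)$.

If $z$ is Gaussian, so is $\eta$, by Cramér's theorem that independent summands of a Gaussian are Gaussian. Gaussian noise gives an OU pair by Steps 1–3. An OU pair is exchangeable. Exchangeability gives $m=m^*$, so $m$ is linear by (2).

Finally, if $m$ is linear, then $m=m^*=\rho z$. Hence $\mathbb E[ze^{itz'}]=\rho\,\mathbb E[z'e^{itz'}]$. Dividing by $\hat p(t)=\hat p(\rho t)\hat\nu(t)$ shows that $K=\log\hat p$ satisfies $K'(\rho t)=\rho K'(t)$ near zero. There,

$$
K'(t)=\lim_{k\to\infty}\rho^{-k}K'(\rho^kt)=-t.
$$

So $\hat p(t)=e^{-t^2/2}$ near zero. Thus $p$ has the Gaussian moments and is Gaussian. ∎

## D Proof of Theorem 4(a) (Any Regular Noise)

**Setup and notation.** We construct a scalar chain with the given noise density $\nu=e^{-V}$ and rescale it at the end. Fix $a>0$ with $M=\int e^{a|x|}\nu(x)dx<\infty$. Let $\mathcal P$ be the set of laws $\mu$ with $\int e^{a|x|}d\mu\le2M$, and let $v_0$ bound their variances. Put

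$$
R=3+v_0(\|V'\|_\infty+\|V''\|_\infty),\qquad
\mathcal G=\{g:\ |g(0)|\le R,\ \operatorname{Lip}(g)\le R\}.
$$

The set $\mathcal G\times\mathcal P$ is convex, and it is compact for locally uniform and weak convergence. Constants below depend only on $\nu$ and $a$, and $\rho$ is small. For a function of $y$, the notation $O(\cdot)$ bounds both the function and its derivative, uniformly in $y$.

**Step 1: Expanding the backward drift.** Given $(g,\mu)\in\mathcal G\times\mathcal P$, let $X\sim\mu$ and $Y=\rho g(X)+\eta$. Consider $F(u,y)=\nu(y-u)/\nu(y)$. Both $\partial_u^2F$ and $\partial_y\partial_u^2F$ are bounded by a constant times $e^{\|V'\|_\infty|u|}$. Taylor's theorem at $u=0$ gives

$$
\omega(x,y):=F(\rho g(x),y)=1+\rho g(x)V'(y)+O(\rho^2e^{a|x|/2}). \tag{7}
$$

So $Y$ has density $\nu Z$, where $Z(y)=\mathbb E\,\omega(X,y)=1+O(\rho)$. By Bayes' rule,

$$
b(y):=\mathbb E[X-\mathbb EX\mid Y=y]
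=\frac{\mathbb E[(X-\mathbb EX)\,\omega(X,y)]}{Z(y)}
=\rho\operatorname{Cov}(X,g(X))V'(y)+O(\rho^2).
$$

**Step 2: A fixed point.** Put $\Delta=\operatorname{Cov}(X,g(X))-\operatorname{Var}X$. Map $(g,\mu)$ to $(\tilde g,\tilde\mu)$, where $\tilde\mu$ is the law of $Y$ and

$$
\tilde g(y)=2y-\frac{b(y)}\rho+\Delta\, V'(y)=2y-\operatorname{Var}(X)\,V'(y)+O(\rho).
$$

For small $\rho$ we have $\tilde g\in\mathcal G$. Jensen's inequality gives $\mathbb Ee^{a|Y|}\le Me^{a\rho R}(2M)^{\rho R}\le2M$, so $\tilde\mu\in\mathcal P$.

The map is continuous. Indeed, for fixed $y$, all the integrands in $x$ are bounded by a constant times $e^{a|x|/2}$, which is uniformly integrable over $\mathcal P$. Also, pointwise convergence in $\mathcal G$ is locally uniform.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Fix one. Then $X$ and $Y$ both have law $\mu$, with density $\nu Z$, and

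$$
\rho g(y)+b(y)=2\rho y+\rho\Delta\, V'(y). \tag{8}
$$

**Step 3: The correction vanishes.** Evaluate (8) at $Y$ and take the covariance with $Y$. We have $\operatorname{Cov}(Y,b(Y))=\operatorname{Cov}(Y,X)=\rho\operatorname{Cov}(X,g(X))$, so

$$
2\Delta=\Delta\operatorname{Cov}(X,V'(X)).
$$

Integration by parts under $\nu$, with $Z=1+O(\rho)$, gives $\operatorname{Cov}(X,V'(X))=1+O(\rho)$. Hence $\Delta=0$.

Taking means in (8), and using $\mathbb EX=\rho\,\mathbb Eg(X)$, gives $\mathbb EX=2\rho\,\mathbb EX$. So $\mathbb EX=0$ and $b=m^*$. With $m=\rho g$, equation (8) now reads $m+m^*=2\rho x$.

**Step 4: Other features are less correlated.** For centered $f_1,f_2\in L^2(\mu)$,

$$
\langle f_1,Tf_2\rangle=\iint f_1(x)f_2(y)\frac{\omega(x,y)}{Z(y)}\,\mu(dx)\,\mu(dy).
$$

Insert (7). The constant term drops out, and $e^{a|x|/2}$ has norm at most $\sqrt{2M}$. So there is a constant $c$ such that $\|T\|_{\rm op}\le c\rho$, and $\langle f,Tf\rangle\le c\rho^2\|f\|^2$ for centered $f\perp g$.

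Let $f$ be centered and orthogonal to $x$. Since $\langle x,g\rangle=\operatorname{Var}X>0$, some $f+sx$ is orthogonal to $g$. By Step 3,

$$
\langle f,Tf\rangle+\rho s^2\|x\|^2\le c\rho^2\big(\|f\|^2+s^2\|x\|^2\big).
$$

Thus $\langle f,Tf\rangle\le c\rho^2\|f\|^2$ once $c\rho\le1$.

**Step 5: Assembly.** Rescale to unit variance and take $N$ independent copies. The transition operator preserves the orthogonal decomposition of $L^2$ into tensor products of centered functions of subsets of the coordinates. On a subset of size at least two, its norm is at most $c^2\rho^2$. Single coordinates are covered by Step 4. So Lemma 1 applies for all small $\rho$, uniformly in $N$.

Differentiation under the integral shows that $Z$, $b$ and $g$ are smooth. The density $\nu Z$ is at least a constant times $e^{-\|V'\|_\infty|x|}$, so it is not Gaussian. Finally, $Z=1+O(\rho)$ and $\operatorname{Var}X\to1$ give convergence in total variation. ∎

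## E Proof of Theorem 4(b) (High Correlation)

**Step 1: Parameters.** Define monic integer polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=\lambda U_k-U_{k-1}$. At $\lambda=2\cos\theta$ they equal $\sin((k+1)\theta)/\sin\theta$. The equation

$$
8\kappa^2+(4\lambda-12)\kappa+2-\lambda=0 \tag{9}
$$

has the solutions $\kappa_\pm(\lambda)=\frac14\big(3-\lambda\pm\sqrt{1+(2-\lambda)^2}\big)$. For $\lambda<2$ they satisfy $0<\kappa_-<\frac12<\kappa_+$.

The zeros of $U_n$ cut $(-2,2)$ into $n+1$ intervals. On each, the ratio $U_{n+1}/U_n=\cos\theta+\sin\theta\cot((n+1)\theta)$ is negative near the left end. At the right end it tends to $+\infty$, except on the last interval, where it tends to $\frac{n+2}{n+1}>\kappa_+(2)$. So it meets both $\kappa_-$ and $\kappa_+$ on each interval. These $2n+2$ points are all the zeros of the integer polynomial

$$
8U_{n+1}^2+(4\lambda-12)U_{n+1}U_n+(2-\lambda)U_n^2=12\lambda^{2n+2}-13\lambda^{2n+1}+\cdots. \tag{10}
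$$

From now on, $\lambda=2\cos\theta$ is the largest zero, and all $U_k$ are evaluated there. The ratio meets $\kappa_-$ before $\kappa_+$, so

$$
\kappa:=U_{n+1}/U_n=\kappa_+(\lambda).
$$

Since $\lambda$ lies in the last interval and $\kappa>0$, the numbers $U_0,\dots,U_{n+1}$ are positive and $0<\theta<\pi/(n+2)$. For $n\ge4$ this gives $\lambda>\sqrt3$ and $\frac12<\kappa<\frac35$. Put

$$
q=\frac{\kappa}{4\kappa-1}\in\big(\tfrac14,\tfrac12\big),\qquad t=\frac{U_{n-1}}{U_n}=\lambda-\kappa.
$$

Equation (9) is equivalent to $t=2+2q-3\kappa$.

**Step 2: A four-state chain.** Let $e$ take the values $-1,0,1$ with probabilities $q,1-2q,q$. Let $w'=s(w)/2+e$, where $s=\operatorname{sign}$. The stationary law gives mass $q/2$ to each of $\pm\frac32$ and mass $(1-q)/2$ to each of $\pm\frac12$.

On centered functions, the transition operator is $T_0f=\langle f,b\rangle s$. Here $b(w')=\mathbb E[s(w)\mid w']$ is odd, with

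$$
b(\tfrac32)=1,\qquad b(\tfrac12)=\frac{1-3q}{1-q}=\frac{\kappa-1}{3\kappa-1}.
$$

We have $\|s\|=1$, $\|b\|\le1$, $\langle w,b\rangle=\frac12$, $\langle w,s\rangle=\frac12+q$ and $\tau:=\langle s,b\rangle=1-2q\in(0,\kappa)$.

Take $N$ independent copies, and keep the name $T_0$ for their transition operator. We claim that, for centered $f$,

$$
J(f):=\kappa\|f\|^2-2\langle f,T_0f\rangle+t\|T_0f\|^2\ge0, \tag{11}
$$

with equality exactly on the span of the $N$ coordinates of $w$.

The form $J$ splits over subsets of coordinates. On a subset of size $j$, we have $T_0f=\langle f,b^{\otimes j}\rangle s^{\otimes j}$. So $J$ is positive definite on the hyperplane $\langle f,b^{\otimes j}\rangle=0$. Completing the square shows that its minimum on $\langle f,b^{\otimes j}\rangle=1$ is attained at a unique point and equals

$$
\frac{(\kappa-\tau^j)^2-\|b\|^{2j}(1-t\kappa)}{\kappa\|b\|^{2j}}. \tag{12}
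$$

For $j=1$, the values of $b$ give

$$
(\kappa-T_0-T_0^*+tT_0^*T_0)w=\kappa w-\tfrac12s-\tfrac12(3\kappa-1)b=0.
$$

So the minimizer is $2w$ and (12) is zero. This means $(\kappa-\tau)^2=\|b\|^2(1-t\kappa)$, and in particular $1-t\kappa>0$. For $j\ge2$, the first term in the numerator of (12) is strictly larger than at $j=1$, and the subtracted term is no larger. So (12) is positive, which proves the claim.

**Step 3: The delayed chain.** Let the state be $(w,e_1,\dots,e_n)$, with $w$ stationary and the $e_k$ independent copies of $e$, independent of $w$. The next state is $(s(w)/2+e_1,e_2,\dots,e_{n+1})$, where $e_{n+1}$ is a fresh copy. It has the same law. Define

$$
z=U_nw+\sum_{k=1}^nU_{n-k}e_k. \tag{13}
$$

The next value $z'$ is a function of the present state plus the independent noise $e_{n+1}$.

Take $N$ independent copies, with transition operator $T$. Write a centered function of the state as $f=f_0+d_1+\dots+d_n$. Here $f_0=\mathbb E[f\mid w]$, and $d_k$ is the martingale difference obtained by revealing $e_k$ after $w,e_1,\dots,e_{k-1}$.

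Evaluated at the next state, $f$ equals $T_0f_0(w)+d_0'+\dots+d_n'$, where $d_k'$ is a martingale difference for $e_{k+1}$. These satisfy $\|d_0'\|^2=\|f_0\|^2-\|T_0f_0\|^2$ and $\|d_k'\|=\|d_k\|$ for $k\ge1$. By orthogonality,

$$
\langle f,Tf\rangle=\langle f_0,T_0f_0\rangle+\sum_{k=1}^n\mathbb E[d_kd_{k-1}'].
$$

Put $a_k=U_{n-k+1}/U_{n-k}>0$. Then $1/a_1=t$, $a_n=\lambda$, and $a_k+1/a_{k+1}=\lambda$ for $k<n$. Expanding the squares verifies that

$$
\lambda\|f\|^2-2\langle f,Tf\rangle=J(f_0)+\sum_{k=1}^na_k\big\|d_k-d_{k-1}'/a_k\big\|^2.
$$

By (11), $\langle f,Tf\rangle\le\frac\lambda2\|f\|^2$. Equality holds exactly when $f_0$ is linear in $w$ and $d_k=d_{k-1}'/a_k$ for all $k$. This recursion determines $f$ from $f_0$, and it sends $U_nw$ to (13). So equality holds exactly on the span of $z_1,\dots,z_N$.

It remains to show that (13) is injective on the states of one copy. A collision would give a nontrivial integer relation

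$$
\sum_{k=0}^nc_kU_k=0,\qquad |c_n|\le3,\quad |c_k|\le2\ \text{ for }k<n. \tag{14}
$$

**Step 4: $\lambda$ is not an algebraic integer.** Kronecker's theorem [17] states that an algebraic integer with all conjugates in $[-2,2]$ equals $2\cos(2\pi k/M)$ for coprime integers $k,M$. Its largest conjugate is then $2\cos(2\pi/M)$.

Since $\lambda$ is the largest zero of (10), integrality would give $\theta=2\pi/M$. Put $j=M-2(n+2)$, which is at least $1$ because $\theta<\pi/(n+2)$. Then

$$
\kappa=\frac{\sin(j\theta/2)}{\sin((j+2)\theta/2)}.
$$

- If $j=1$, then $\kappa=1/(1+\lambda)<\frac12$.
- If $j=2$, then $\kappa=1/\lambda$, and (9) becomes $(2-\lambda)^3=0$.
- If $j\ge3$, then $\kappa>j/(j+2)\ge\frac35$, since $\sin x/x$ decreases on $(0,\pi)$.

Each case contradicts Step 1.

**Step 5: There are no collisions.** By Step 4, for some prime $\ell$, some extension $\operatorname{val}$ of the $\ell$-adic valuation to the algebraic numbers has $\operatorname{val}\lambda<0$. We normalize it by $\operatorname{val}\ell=1$. Dividing (10) by $\lambda^{2n+1}$ gives $\operatorname{val}(12\lambda-13)>0$. So $\ell\in\{2,3\}$ and $\operatorname{val}\lambda=-\operatorname{val}12$.

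Assume (14). Since $\operatorname{val}U_k=k\operatorname{val}\lambda$, the nonzero coefficient of highest index has valuation at least $\operatorname{val}12$. It is therefore divisible by $4$ if $\ell=2$, and by $3$ if $\ell=3$. The only possibility, up to sign, is $\ell=3$ and $c_n=3$.

Write $\lambda=x+1/x$ with $\operatorname{val}x=1$, so that $U_k=(x^{-k-1}-x^{k+1})/(x^{-1}-x)$. Then $\kappa=(1+\epsilon)/x$, where

$$
\epsilon=\frac{x^{2n+2}(1-x^2)}{1-x^{2n+2}},\qquad \operatorname{val}\epsilon=2n+2.
$$

Multiplying (9) by $x^2$ gives

$$
(3-x)(4-3x+x^2)+\epsilon(20-12x+4x^2+8\epsilon)=0.
$$

Hence $\operatorname{val}(3-x)=2n+2$.

Relation (14) says that $x$ is a zero of the integer polynomial

$$
G(X)=\sum_{k=0}^nc_k\big(X^{n-k}-X^{n+k+2}\big)=3+c_{n-1}X+(\text{terms of degree}\ge2).
$$

Since $\operatorname{val}x=1$, this forces $c_{n-1}\ne0$, so $\operatorname{val}c_{n-1}=0$. Now $G(3)=G(3)-G(x)=(3-x)(c_{n-1}+y)$ for some $y$ of positive valuation. Thus $\operatorname{val}G(3)=2n+2$.

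On the other hand, the bounds in (14) give

$$
|G(3)+3^{2n+3}|\le3+2\sum_{k=0}^{n-1}3^{n+k+2}=3+3^{2n+2}-3^{n+2}<3^{2n+2}.
$$

As $G(3)$ is a multiple of $3^{2n+2}$, it must equal $-3^{2n+3}$. This has valuation $2n+3$, a contradiction.

**Step 6: Assembly.** By Step 5, $z$ determines the state, so $z'=m(z)+e_{n+1}$ for a function $m$. After rescaling, the $N$ copies form a factorial world with $4\cdot3^n$ states per coordinate. By Step 3 and (1), it is linearly identifiable for $\mathcal L_{\rm step}$. Its correlation is $\lambda/2=\cos\theta>\cos\frac{\pi}{n+2}$. ∎
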